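# Safe Stabilising Barriers of Every Order for Linear Systems with Full Relative Degree: The Damping Threshold $1/\sqrt2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A safety filter can destabilise the controller that it protects. For single-input linear systems whose constrained output has full relative degree, a known positive-real test on the nominal and barrier polynomials rules this out. We ask when a barrier passing the test exists for a prescribed state feedback, allowing the barrier polynomial to have complex roots. One exists, at every order, whenever all nominal poles have damping ratio at least $1/\sqrt2$. The filtered loop is then safe and incrementally exponentially stable, also for several identical axes under a convex constraint. The constant is sharp. For any smaller damping bound there are controllers of high order for which no smooth one-sided filter is incrementally stable, and for which every safe barrier polynomial produces a periodic orbit of two axes inside some polygon. With the real slopes of high-order control barrier functions, the threshold is $1$. We also obtain barriers for diagonally weighted linear quadratic regulators on integrator chains. The main tool is a new positivity theorem: a stable minimum-phase system whose gain never rises faster than 10 dB per decade has a step response that never returns to zero.

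## I. Introduction

A control barrier function (CBF) safety filter replaces a nominal input by the nearest input that satisfies a barrier inequality [2]. For a constraint of high relative degree, the inequality is usually built from a chain of first-order conditions [3], [4]. With linear class-$\mathcal K$ functions, this chain amounts to a barrier polynomial $\varphi$ with negative real roots. The filter keeps the output safe, but it may destroy stability. In the two-mass example of Marchese *et al.*, analysed in [1, Sec. V], trajectories diverge although both modes of the closed loop are stable.

Mestres, Mousavi and Ames [5] gave spectral conditions for stability under one affine constraint. Several constraints of relative degree one are treated in [7], and planar systems are classified in [8]. For full relative degree, Lawan, Carrasco and Su [1] proved that the two modes share a quadratic Lyapunov function exactly when $p/\varphi$ is strongly strictly positive real (SSPR), where $p$ is the nominal characteristic polynomial. The designs in [1], [5] and [6] fix the barrier and then choose the controller. A safety filter, however, is meant to be added to a controller that already exists. We therefore fix $p$ and ask whether a suitable $\varphi$ exists.

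The difficulty is that safety and stability place opposing demands on $\varphi$. Stability asks its phase to follow that of $p$, which at high order requires many complex roots. Safety asks $1/\varphi$ to have a nonnegative impulse response. Sufficient conditions for the latter property have a long history [9] and include logarithmic complete monotonicity [10] and invariant second-order cones [11]. The closest frequency-domain result known to us is that negative-imaginary systems have nonnegative step responses [12], a hypothesis that limits the relative degree to two. We give a test that involves only the slope of the Bode magnitude and has no such limit.

For linear state feedback and full relative degree, the contributions are as follows.

1. We prove the Bode-slope test (Theorem 1). It implies that one real root makes $\varphi$ safe when all other roots, however many, lie in the right-angled wedge behind it.
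2. When the nominal damping ratios exceed $1/\sqrt2$, we show that $\varphi=(s+\alpha)p'(s)/n$ is safe and passes the test of [1] on an explicit interval of slopes $\alpha$ (Theorem 2).
3. We construct such barriers for pole angles up to $\pi/4+1/\sqrt{2n}$, for a class of linear quadratic regulators, and for all stabilising gains when $n\le5$ (Theorem 3).
4. We prove that $1/\sqrt2$ is the exact order-independent threshold for the quadratic certificate, for incremental stability under one constraint, and for global stability of two axes in polygons (Theorem 4). With real slopes the threshold is $1$ (Proposition 4).

The necessity statements use either a reference input or two axes. We do not prove necessity for global stability of the unforced loop with a single constraint.

## II. Preliminaries

### A. Notation

Write $\mathbb C_+=\{\operatorname{Re}s>0\}$ and $D=d/dt$. Polynomials have real coefficients. A root $\lambda$ with $\operatorname{Re}\lambda<0$ has *angle* $\theta=|\arg(-\lambda)|$ and *damping ratio* $\cos\theta$. The impulse response of $1/\varphi$ is denoted by $k_\varphi$.

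A ratio of monic Hurwitz polynomials of equal degree is SSPR exactly when its real part is positive on the imaginary axis. Its inverse is then SSPR as well.

### B. Safety Filters with a General Barrier Polynomial

Consider $\dot x=Ax+Bu$, $y=c^\top x$, with $x\in\mathbb R^n$ and scalar $u$.

**Assumption 1.** $c^\top A^iB=0$ for $i\le n-2$, and $c^\top A^{n-1}B=1$.

Full relative degree forces the input matrix to have rank one, so a normalised scalar input loses no generality. It also implies that $(A,B)$ is controllable and that $y,\dots,y^{(n-1)}$ are state coordinates [1, Lem. 5]. For every monic $f$ of degree $n$,
$$f(D)y=u+c^\top f(A)x. \tag{1}$$
Hence $A-Bc^\top f(A)$ has characteristic polynomial $f$, and every gain has the form $c^\top f(A)$.

The nominal input is $u_0=-Kx+r(t)$, where $K=c^\top p(A)$, the *nominal polynomial* $p$ is monic and Hurwitz of degree $n$, and $r$ is a bounded measurable reference. A *rest state* is a state with $\dot y=\dots=y^{(n-1)}=0$.

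To include several constraints, we allow $m\ge1$ identical axes with the same gain. Then $y,u,r\in\mathbb R^m$, and (1) is read axis by axis. The constraint is $y\in\Omega$.

**Assumption 2.** $\Omega\subset\mathbb R^m$ is closed and convex, and $0\in\operatorname{Int}\Omega$.

Both assumptions hold throughout. A *barrier polynomial* is a monic Hurwitz polynomial $\varphi$ of degree $n$. It defines the filter
$$u^*=\arg\min_u\|u-u_0\|^2\quad\text{subject to}\quad w:=\varphi(D)y\in\varphi(0)\Omega, \tag{2}$$
which is always feasible by (1). If $\Omega$ is a polyhedron, (2) is a quadratic program with one affine inequality per face. For $m=1$, $\Omega=[-d,\infty)$ and $\varphi=\prod_i(s+\alpha_i)$, it is the filter of [1]. With $\Pi$ the projection onto $\varphi(0)\Omega$, the closed loop is
$$\varphi(D)y=\Pi(v),\qquad v=(\varphi-p)(D)y+r. \tag{3}$$

**Definition 1.** A barrier polynomial is *safe* if $k_\varphi\ge0$. It is *certified for $p$* if it is safe and $p/\varphi$ is SSPR.

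**Definition 2.** A closed loop is *incrementally stable* if there is an $M$ such that $\|x_1(t)-x_2(t)\|\le M\|x_1(0)-x_2(0)\|$ for all $t\ge0$, all references, and all pairs of solutions with the same reference. It is *incrementally exponentially stable* if $M$ can be replaced by $Me^{-at}$ with $a>0$.

### C. Safety and Stability

The next two lemmas justify Definition 1. Both rest on standard arguments. Let $\mathcal C$ be the set of states from which $y(t)\in\Omega$ for all $t\ge0$ under every locally bounded $w$ with values in $\varphi(0)\Omega$. This set is forward invariant under (2), whatever the nominal input. The filter does not need to compute it.

**Lemma 1.** If $\varphi$ is safe, then $\mathcal C$ contains every rest state with $y\in\Omega$, a neighbourhood of every rest state with $y\in\operatorname{Int}\Omega$, and every periodic solution of (3). If $\varphi$ is not safe and $\Omega=[-d,\infty)$, then $\mathcal C$ is empty.

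*Proof.* A trajectory whose state and input are bounded in the past satisfies
$$y(t)=\int_0^\infty \varphi(0)k_\varphi(\tau)\,\frac{w(t-\tau)}{\varphi(0)}\,d\tau .$$
If $\varphi$ is safe, $\varphi(0)k_\varphi$ is a probability density. For admissible $w$, the output is then an average of points of $\Omega$. Every state on such a trajectory therefore belongs to $\mathcal C$, which covers rest states and periodic solutions. At an interior rest state, small perturbations of the constant $w$ remain admissible, and by controllability they reach a neighbourhood.

If $k_\varphi(t_0)<0$, a large positive pulse in $w$ just after time zero gives $y(t_0)<-d$ from any initial state. ∎

The following is the stability argument of [1, Thm. 2] and [18], written for a projection.

**Lemma 2.** If $p/\varphi$ is SSPR, then (3) is incrementally exponentially stable for every $m$ and $\Omega$. For $r=0$, the origin is globally exponentially stable.

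*Proof.* Put $\widetilde A=A-Bc^\top\varphi(A)$, $\ell^\top=c^\top(p-\varphi)(A)$ and $z=w-v$. On each axis, the difference of two solutions satisfies
$$\delta\dot x=\widetilde A\,\delta x+B\,\delta w,\qquad \delta z=\ell^\top\delta x+\delta w .$$
This system has transfer function $p/\varphi$, and $\widetilde A$ is Hurwitz. The strict Kalman–Yakubovich–Popov lemma [14], which does not require minimality, gives $P\succ0$ with
$$\begin{bmatrix}\widetilde A^\top P+P\widetilde A&PB-\ell\\ B^\top P-\ell^\top&-2\end{bmatrix}\prec0 .$$
Let $V$ be the sum of $\delta x^\top P\delta x$ over the axes. Then $\dot V\le-\varepsilon V+2\langle\delta w,\delta z\rangle$ for some $\varepsilon>0$. A projection onto a convex set satisfies $\langle\delta w,\delta v\rangle\ge\|\delta w\|^2$, so $\langle\delta w,\delta z\rangle\le0$. Finally, $x=0$ is a solution when $r=0$. ∎

## III. A Frequency-Domain Test for Safety

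We now show that safety can also be deduced from positive realness. For a real rational function $f$, define its Bode slope
$$\rho_f(\omega)=\omega\frac{d}{d\omega}\ln|f(j\omega)|=\operatorname{Re}\frac{j\omega f'(j\omega)}{f(j\omega)} .$$
Slopes add under multiplication, and slope $1$ is 20 dB per decade.

**Theorem 1.** Let $f$ be a ratio of Hurwitz polynomials with $1/f$ proper and $f(0)>0$, and let $g$ be the step response of $1/f$. If $\rho_f(\omega)\ge-\tfrac12$ for all $\omega$, then $g(t)>0$ for all $t>0$.

*Proof.* The function $Z=sf'/f$ is proper and stable, and $\operatorname{Re}Z(j\omega)=\rho_f(\omega)$. The Laplace transform of $t\dot g(t)$ is
$$-\Big(\frac1f\Big)'=Z\cdot\frac1{sf}.$$
Thus $t\dot g$ is the response of $Z$ to the input $g$. Fix $T>0$, and let $\hat g_T$ be the Fourier transform of $g\mathbf 1_{[0,T]}$. Causality and Parseval's identity give
$$\int_0^T t\,g\dot g\,dt=\frac1{2\pi}\int_{\mathbb R}\rho_f\,|\hat g_T|^2\,d\omega .$$
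The left side equals $\frac T2g(T)^2-\frac12\int_0^Tg^2\,dt$. Hence
$$T\,g(T)^2=\frac1{2\pi}\int_{\mathbb R}\big(1+2\rho_f(\omega)\big)\,|\hat g_T(\omega)|^2\,d\omega . \tag{4}$$
The weight is nonnegative, and it is positive near $\omega=0$. Since $g$ is analytic on $(0,\infty)$ and not identically zero, $\hat g_T$ is a nonzero entire function. The right side of (4) is therefore positive, so $g$ has no zero on $(0,\infty)$. Its sign is that of its limit $1/f(0)$. ∎

Identity (4) is related to Robinson's partial-energy inequality for minimum-phase signals [13]: it compares a response with its own infinitesimal dilation in time.

To apply the theorem, we need the slopes of the real irreducible factors. For $b>0$ and $\xi=\omega^2/b^2$, the factor $s+b$ has slope $\xi/(1+\xi)\ge0$. The factor $q=s^2+2b\cos\theta\,s+b^2$, with $0<\theta<\pi/2$, has slope
$$\rho_q=\frac{2\xi(\xi+\cos2\theta)}{\xi^2+2\xi\cos2\theta+1}=1+\frac{\xi^2-1}{\xi^2+2\xi\cos2\theta+1}. \tag{5}$$
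Consequently,
$$\rho_q\ge0\ \text{ if }\theta\le\frac\pi4,\qquad \rho_q\ge1-\frac1{\sin2\theta}\ \text{ for every }\theta. \tag{6}$$
The second bound follows from
$$(\xi^2+2\xi\cos2\theta+1)^2-(\xi^2-1)^2\sin^22\theta=\big((\xi^2+1)\cos2\theta+2\xi\big)^2 .$$

**Corollary 1.** Suppose that a barrier polynomial $\varphi$ has a real root $-\alpha$ and that all its roots lie in the wedge
$$W_\alpha=\{\lambda:|\operatorname{Im}\lambda|\le-\operatorname{Re}\lambda-\alpha\}.$$
Then $\varphi$ is safe.

*Proof.* Write $\varphi(s-\alpha)=s^lf(s)$, where $l\ge1$ and $f$ is Hurwitz with root angles at most $\pi/4$. By (6) and Theorem 1, the step response of $1/f$ is positive. The function $e^{\alpha t}k_\varphi(t)$ is its $(l-1)$-fold integral. ∎

Logarithmic complete monotonicity [10] would require $\sum e^{\lambda t}\ge0$, summed over the roots of $\varphi$. That condition fails when a nonreal pair is repeated sufficiently often and the other roots are fixed. Corollary 1 permits any multiplicity.

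## IV. Barriers for a Prescribed Nominal Controller

### A. The Derivative Barrier

For a well-damped controller, a certified barrier is obtained by differentiating the nominal polynomial.

**Theorem 2.** Suppose that the roots $\lambda_1,\dots,\lambda_n$ of $p$ have damping ratios greater than $1/\sqrt2$, so that
$$\alpha^\star:=\min_i\big(|\operatorname{Re}\lambda_i|-|\operatorname{Im}\lambda_i|\big)>0 .$$
Then, for every $\alpha\in(0,\alpha^\star]$, the polynomial
$$\varphi(s)=\frac1n(s+\alpha)\,p'(s) \tag{7}$$
is certified for $p$.

*Proof.* The roots of $p$ lie in the convex set $W_\alpha$. By the Gauss–Lucas theorem, so do those of $p'$. Hence $\varphi$ is Hurwitz, and it is safe by Corollary 1. Moreover,
$$n\operatorname{Re}\frac{\varphi(j\omega)}{p(j\omega)}=\rho_p(\omega)+\alpha\sum_i\operatorname{Re}\frac1{j\omega-\lambda_i}.$$
The first term is nonnegative by (6), and each term of the sum is positive. ∎

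For the constraint $y\ge-d$, (7) gives the ordinary CBF condition $\dot h\ge-\alpha h$ for the single function $h(x)=c^\top p'(A)x+p'(0)d$.

To measure how early a filter acts, define its *headway* $T_\varphi=\varphi'(0)/\varphi(0)$. Along an approach to the boundary at constant speed, the barrier inequality becomes tight $T_\varphi$ time units before arrival.

**Proposition 1.** Put $T_p=p'(0)/p(0)$ and $S=\sum_i|\lambda_i|^{-2}$. Every barrier certified for $p$ satisfies $T_\varphi\ge T_p-2\sqrt S$. Under the hypothesis of Theorem 2, the barrier (7) satisfies $T_\varphi\le T_p+1/\alpha$.

*Proof.* The Laplace transform of a nonnegative function is log-convex, so $\varphi'/\varphi$ is nonincreasing on $[0,\infty)$. The function $G=\varphi/p$ maps $\mathbb C_+$ into itself, and the Schwarz–Pick lemma gives $|G'(\sigma)|\le G(\sigma)/\sigma$ for $\sigma>0$. Also $|(p'/p)'|\le S$ on $[0,\infty)$. Therefore
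$$T_\varphi\ge\frac{\varphi'(\sigma)}{\varphi(\sigma)}\ge T_p-\sigma S-\frac1\sigma .$$
Take $\sigma=S^{-1/2}$.

For (7), $T_\varphi=1/\alpha+p''(0)/p'(0)$. Since $(\ln p)''(0)=-\sum_i\lambda_i^{-2}\le0$, we have $p''(0)/p'(0)\le T_p$. ∎

If the poles range over a fixed compact subset of the open $45^\circ$ sector, $T_p$ is of order $n$. With $\alpha=\alpha^\star$, the headway of (7) is then within a factor $1+O(n^{-1/2})$ of the best that any certified barrier can achieve.

### B. Lower Damping and Optimal Regulators

Theorem 2 does not use the allowance $-\tfrac12$ in Theorem 1. That allowance covers the boundary case and many controllers with lightly damped poles.

**Theorem 3.** A nominal polynomial $p$ of degree $n$ has a certified barrier in each of the following cases:

1. all its root angles are at most $\pi/4+1/\sqrt{2n}$;
2. $|p(j\omega)|^2$ has nonnegative coefficients as a polynomial in $\omega^2$;
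3. $n\le5$.

*Proof.* For $n=1$, take $\varphi=p$. For $n\ge2$, choose an irreducible monic factor $q$ of $p$, and set $\varphi=(s+\epsilon)\psi$, where
$$\psi=\begin{cases}p/q,& q=s+b,\\ (s+\gamma)\,p/q,& q=s^2+as+b^2,\quad a\gamma>b^2.\end{cases}$$
In the first case, $p/\varphi=(s+b)/(s+\epsilon)$ is SSPR for all $\epsilon>0$. In the second, $\operatorname{Re}\{p(j\omega)/\varphi(j\omega)\}$ has the sign of
$$\omega^4+\big(a(\epsilon+\gamma)-b^2-\epsilon\gamma\big)\omega^2+b^2\epsilon\gamma ,$$
so $p/\varphi$ is SSPR for small $\epsilon>0$.

Suppose that the step response $g$ of $1/\psi$ is positive on $(0,\infty)$. We claim that $\varphi$ is then safe for small $\epsilon$. Indeed,
$$e^{\epsilon t}k_\varphi(t)=\int_0^te^{\epsilon\tau}k_\psi(\tau)\,d\tau .$$
Since $\psi$ is monic, $k_\psi>0$ on some interval $(0,t_0]$, and the integral is positive there. On $[t_0,\infty)$ it converges uniformly to $g$ as $\epsilon\to0$, because $k_\psi$ decays exponentially. On that interval $g$ has a positive lower bound. This proves the claim. It remains to arrange $g>0$ in each case.

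*Case 1.* Take any $q$ and any admissible $\gamma$. The polynomial $\psi$ has at most $(n-1)/2$ nonreal pairs. A pair with angle $\theta>\pi/4$ satisfies
$$\sin2\theta\ge1-2(\theta-\pi/4)^2\ge1-\frac1n,$$
so its slope is at least $-1/(n-1)$ by (6). All other factors have nonnegative slope. Thus $\rho_\psi\ge-\frac12$, and Theorem 1 applies.

*Case 2.* Write $|p(j\omega)|^2=Q(\xi)=\prod_i(\xi+\lambda_i^2)$ with $\xi=\omega^2$. The coefficient $\sum_i\lambda_i^2$ is nonnegative, so some root $\lambda$ has angle $\theta\le\pi/4$. Let $q$ be its factor, and rescale time so that $|\lambda|=1$.

From $Q(-\lambda^2)=0$ and the triangle inequality, $Q(0)\le Q(1)-Q(0)$. Hence $Q(\xi)-Q(0)\ge\xi Q(0)$ for $\xi\ge1$. Since $\rho_p=\xi Q'/Q\ge1-Q(0)/Q$, we obtain
$$\rho_p\ge0\ \text{ for all }\xi\ge0,\qquad\rho_p\ge\frac{\xi}{1+\xi}\ \text{ for }\xi\ge1 .$$
If $\lambda$ is real, it follows that $\rho_\psi=\rho_p-\xi/(1+\xi)\ge-\frac12$.

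Otherwise $a=2\cos\theta>1$, so we may take $\gamma=1$. By (5),
$$\rho_\psi+1=\rho_p+\frac\xi{1+\xi}+\frac{1-\xi^2}{\xi^2+2\xi\cos2\theta+1},\qquad 0\le\cos2\theta\le1 .$$
For $\xi\le1$, this is at least $1/(1+\xi)\ge\frac12$. For $\xi\ge1$, it is at least
$$\frac{2\xi}{1+\xi}-\frac{\xi^2-1}{\xi^2+1}=\frac12+\frac{\xi(\xi^2-3\xi+5)+1}{2(1+\xi)(1+\xi^2)}>\frac12 .$$
Theorem 1 again applies.

*Case 3.* Take $q$ quadratic if $p$ has a nonreal root. Then $\psi$ has at most one nonreal pair. The normalised step response $g_0$ of such a pair, with modulus $b_0$, is positive because $b_0^2(1-g_0)^2+\dot g_0^2$ strictly decreases from $b_0^2$. The real factors act by convolution with positive exponentials, which preserves positivity. ∎

**Corollary 2.** Suppose that every eigenvalue $\mu$ of $A$ satisfies $|\operatorname{Im}\mu|\le|\operatorname{Re}\mu|$, as holds for an integrator chain. Let $K$ minimise
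$$\int_0^\infty\Big(u^2+\sum_{i=0}^{n-1}q_i\,(y^{(i)})^2\Big)dt,\qquad q_0>0,\quad q_i\ge0 .$$
Then its nominal polynomial has a certified barrier.

*Proof.* Let $p_A$ be the characteristic polynomial of $A$. Kalman's return-difference identity [15] reads $|p(j\omega)|^2=|p_A(j\omega)|^2+\sum_iq_i\omega^{2i}$. The squared modulus of each real irreducible factor of $p_A$ has nonnegative coefficients in $\omega^2$. Case 2 of Theorem 3 applies. ∎

Corollary 2 includes the Butterworth polynomials of all orders, although their smallest damping ratios tend to zero.

## V. The Damping Threshold

This section shows that the constant $1/\sqrt2$ is imposed by the closed-loop dynamics as well as by the quadratic certificate.

### A. Incompatible Barriers

Call a monic polynomial $\varphi$ of degree $n$ *incompatible with $p$* if $\varphi/p$ takes a value in $(-\infty,0]$ at some point of $\mathbb C_+$.

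For one constraint, we allow a larger class of filters. Let $m=1$, $\Omega=[-d,\infty)$, and let $x^\circ$ be the rest state with $y=-d$.

**Definition 3.** A *smooth one-sided filter* is a law $u=\max\{u_0,\kappa(x)\}$, with $\kappa\in C^1(\mathbb R^n)$, such that $Ax^\circ+B\kappa(x^\circ)=0$ and every solution from $x^\circ$ with $u\ge\kappa(x)$ satisfies $y\ge-d$. Its *boundary polynomial* is the characteristic polynomial of $A+B\nabla\kappa(x^\circ)^\top$.

The filter (2) with a safe $\varphi$ is an example, with boundary polynomial $\varphi$. A high-order CBF with smooth extended class-$\mathcal K$ functions $\alpha_i$ is another, with boundary polynomial $\prod_i(s+\alpha_i'(0))$.

**Proposition 2.** The boundary polynomial $\varphi$ of a smooth one-sided filter satisfies $k_\varphi\ge0$. If it is incompatible with $p$, the closed loop is not incrementally stable, even among solutions that satisfy the constraint.

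*Proof.* Put $\widetilde A=A+B\nabla\kappa(x^\circ)^\top$ and $A_0=A-BK$. Starting from $x^\circ$, apply $u=\kappa(x)+\varepsilon\chi(t)$ with bounded $\chi\ge0$. On bounded time intervals, $y+d=\varepsilon\,k_\varphi*\chi+o(\varepsilon)$. Since $y+d\ge0$ for every such $\chi$, we have $k_\varphi\ge0$.

Incompatibility means that $(1-\mu)p+\mu\varphi$ has a root in $\mathbb C_+$ for some $\mu\in(0,1]$. By continuity we may take $\mu<1$. By (1), this is the characteristic polynomial of $A_\mu=(1-\mu)A_0+\mu\widetilde A$. For small $T>0$, the matrix
$$\Phi=e^{\mu T\widetilde A}e^{(1-\mu)TA_0}=I+TA_\mu+O(T^2)$$
therefore has spectral radius greater than one.

Let $x_\varepsilon$ be the state reached from $x^\circ$ in unit time under $u=\kappa(x)+\varepsilon$. The linearisation at $x^\circ$ is controllable. Hence, for small $\varepsilon>0$, a neighbourhood of $x_\varepsilon$ is reachable from $x^\circ$ with $u\ge\kappa(x)$. All filtered solutions from that neighbourhood satisfy the constraint.

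Now let $\chi$ be the $T$-periodic indicator of $[0,(1-\mu)T)$, and fix an integer $l\ge1$. For small $\varepsilon$, the solution $\bar x$ from $x_\varepsilon$ under $u=\kappa(x)+\varepsilon\chi$ exists on $[0,lT]$. On this interval choose
$$r=K\bar x+\kappa(\bar x)+\varepsilon(2\chi-1).$$
Along $\bar x$ we have $u_0-\kappa=\pm\varepsilon$. Thus $\bar x$ is a closed-loop solution, and all nearby solutions switch at the same times as $\chi$. As $\varepsilon\to0$, $\bar x$ tends uniformly to $x^\circ$, so the derivative of the time-$lT$ flow at $x_\varepsilon$ tends to $\Phi^l$. These matrices are unbounded in $l$, so no constant $M$ exists. ∎

With two axes, no reference is needed to produce the failure. For polygons, the proof follows the justification of describing functions in [16].

**Proposition 3.** Let $\varphi$ be a safe barrier polynomial that is incompatible with $p$, and let $m=2$ and $r=0$. Suppose that $\Omega$ is a disc, or a regular $N$-gon with $N\ge N_0(p,\varphi)$, centred at the origin. Then (3) has a nonconstant periodic solution in $\mathcal C$.

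*Proof.* The function $G=\varphi/p$ has no zeros or poles in the closed right half-plane, and $G(\infty)=1$. Let $\vartheta$ be its continuous argument, which vanishes on $[0,\infty]$. Incompatibility gives $|\vartheta|\ge\pi$ at an interior point. By the strong maximum principle and conjugate symmetry, $|\vartheta(j\omega)|>\pi$ for some $\omega>0$. By analyticity, there is then an $\omega_0>0$ at which $G(j\omega_0)<0$ and $\operatorname{Im}G(j\omega)$ changes sign.

Put $L(\omega)=1/(1-G(j\omega))$, so that $L(\omega_0)\in(0,1)$. Choose a compact interval $J\subset(0,\infty)$ around $\omega_0$ on which $0<\operatorname{Re}L<1$ and at whose ends $\operatorname{Im}L$ has opposite signs.

Identify $\mathbb R^2$ with $\mathbb C$. Rescale so that $\varphi(0)\Omega$ is the unit disc or is inscribed in it. The map $\Delta=\mathrm{id}-\Pi$ is $1$-Lipschitz and vanishes at zero. Equation (3) is equivalent to $p(D)y=-\Delta(v)$ with $v=(\varphi-p)(D)y$. It therefore suffices to find a nonconstant periodic $v$ with
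$$v=(1-G)\,\Delta(v), \tag{8}$$
where $1-G$ acts as a Fourier multiplier. The periodic solution of $p(D)y=-\Delta(v)$ then solves (3), and it lies in $\mathcal C$ by Lemma 1.

For the disc, take $v=ae^{j\omega_0t}$ with $1-1/a=L(\omega_0)$.

For the $N$-gon, $\Delta$ commutes with rotation by $2\pi/N$. It therefore preserves the square-integrable $2\pi$-periodic functions whose Fourier support lies in $1+N\mathbb Z$. Seek
$$v=ae^{j\tau}+\tilde v(\tau),\qquad\tau=\omega t,\qquad(a,\omega)\in[1,a_+]\times J,$$
where $\tilde v$ contains only the harmonics $1+lN$ with $l\ne0$, and $1-1/a_+>\max_J\operatorname{Re}L$.

On those harmonics, $|1-G|$ tends to zero uniformly as $N\to\infty$. For large $N$, their part of (8) is a contraction for $\tilde v$ in $L^2$. Its solution is continuous in $(a,\omega)$ and tends to zero uniformly in these parameters. The remaining equation is
$$a^{-1}[\Delta(v)]_1-L(\omega)=0,$$
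where $[\cdot]_1$ denotes the first Fourier coefficient.

Projections onto the polygons converge to the projection onto the disc, uniformly on bounded sets. The left side therefore converges uniformly to $1-1/a-L(\omega)$. The real part of this limit is negative at $a=1$ and positive at $a=a_+$. Its imaginary part has opposite signs at the ends of $J$. These signs persist for large $N$, and the Poincaré–Miranda theorem gives a zero. ∎

### B. An Obstruction in the Nominal Polynomial

A safe barrier cannot contain a resonance, so any resonance of $1/p$ survives in $\varphi/p$. The next lemma bounds the size of such a resonance when the phase of $\varphi/p$ is bounded.

**Lemma 3.** Let $\varphi$ be monic of degree $n$ with $k_\varphi\ge0$. Suppose that $G=\varphi/p$ is nonzero and $|\operatorname{Arg}G|<\nu\pi/2$ throughout $\mathbb C_+$, where $\nu\in\{1,2\}$. Then, for all $\sigma>0$ and $\omega\ge0$,
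$$\frac{p(\sigma)}{|p(\sigma+j\omega)|}\le\Big(1+\frac\omega\sigma\Big)^{2\nu}. \tag{9}$$

*Proof.* Put $s=\sigma+j\omega$. The Laplace integral of $k_\varphi\ge0$ converges in $\mathbb C_+$, so $|\varphi(s)|\ge\varphi(\sigma)$. This is the classical ridge property [17]. The left side of (9) is thus at most $|G(s)|/G(\sigma)$.

The function $F=G^{1/\nu}$ maps $\mathbb C_+$ into itself. By the Schwarz lemma,
$$\left|\frac{F(s)-F(\sigma)}{F(s)+F(\sigma)}\right|\le\eta:=\frac{\omega}{\sqrt{4\sigma^2+\omega^2}} .$$
Therefore
$$\frac{|F(s)|}{F(\sigma)}\le\frac{1+\eta}{1-\eta}=\frac{\big(\sqrt{4\sigma^2+\omega^2}+\omega\big)^2}{4\sigma^2}\le\Big(1+\frac\omega\sigma\Big)^2 .\qquad∎$$

Inequality (9) involves only $p$. If it fails for $\nu=1$, no barrier is certified for $p$. If it fails for $\nu=2$, every $\varphi$ with $k_\varphi\ge0$ is incompatible with $p$, and we call $p$ *obstructed*. Both failures persist under small changes of the gain.

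**Lemma 4.** For every $n\ge400$, there is an obstructed nominal polynomial of degree $n$ whose root angles are at most $\pi/4+6\sqrt{(\ln n)/n}$.

*Proof.* Put $\delta=6\sqrt{(\ln n)/n}<\pi/4$, $\theta=\pi/4+\delta$ and $q=s^2+2\cos\theta\,s+1$. Let $p=q^{\lfloor n/2\rfloor}$, multiplied by $s+1$ if $n$ is odd. Choose
$$\sigma=\frac{\sin\theta-\cos\theta}2=\frac{\sin\delta}{\sqrt2},\qquad\omega^2=\sin^2\theta-(\sigma+\cos\theta)^2=\sigma(2\sin\theta-\sigma).$$
Then $2\delta/\pi\le\sigma\le\frac12\sin\theta$ and $\omega^2\le2\sigma\le1$. Direct calculation gives
$$|q(\sigma+j\omega)|^2=q(\sigma)^2-\omega^4,\qquad q(\sigma)\le2\sin^2\theta .$$
Hence $\omega^2/q(\sigma)\ge3\sigma/4$, and so $q(\sigma)/|q(\sigma+j\omega)|\ge e^{\sigma^2/4}$.

The factor $s+1$ reduces the ratio in (9) by at most $\sqrt2$. Since $\sigma^2\ge14(\ln n)/n$ and $\lfloor n/2\rfloor\ge n/3$, that ratio is at least $n/\sqrt2$. On the other hand,
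$$\Big(1+\frac\omega\sigma\Big)^4\le\Big(\frac3{\sqrt{2\sigma}}\Big)^4\le\frac{81\,n}{56\ln n}<\frac n{\sqrt2}.\qquad∎$$

**Remark 1.** High order is needed only near the threshold. Consider $p=(s^2+2\zeta s+1)^l(s+1)^{n-2l}$ and $\omega=1$. At $\zeta=0$, the two sides of (9) grow like $\sigma^{-l}$ and $\sigma^{-2\nu}$ as $\sigma\to0$. For $l=2\nu+1$, fixing a small $\sigma$ and then a small $\zeta>0$ violates (9). Obstructed polynomials therefore exist for every $n\ge10$, and the bound $n\le5$ in Theorem 3 is best possible.

### C. The Equivalence

The constructions and the obstruction now combine into the main result.

**Theorem 4.** Suppose that Assumption 1 holds, and let $\zeta\in(0,1]$. Let $\mathcal P_\zeta$ be the set of nominal polynomials, of all degrees, whose roots have damping ratio at least $\zeta$. The following statements are equivalent.

1. $\zeta\ge1/\sqrt2$.
2. Every $p\in\mathcal P_\zeta$ has a certified barrier.
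3. For every $p\in\mathcal P_\zeta$, some smooth one-sided filter for $y\ge-d$ gives an incrementally stable closed loop.
4. For every $p\in\mathcal P_\zeta$, some safe barrier polynomial makes the origin of (3) globally asymptotically stable for $m=2$, $r=0$ and every regular polygon $\Omega$ centred at the origin.

When they hold, a single barrier for each $p$ gives safety and incremental exponential stability for every $m$ and every $\Omega$ satisfying Assumption 2.

*Proof.* Case 1 of Theorem 3 shows that 1) implies 2). Lemmas 1 and 2 show that 2) implies 3), 4) and the last claim.

If $\zeta<1/\sqrt2$, then $\arccos\zeta>\pi/4$. By Lemma 4, $\mathcal P_\zeta$ contains an obstructed polynomial of every sufficiently large degree. For such a polynomial, Proposition 2 excludes 3) and Proposition 3 excludes 4). ∎

The proof also locates the threshold at finite order. Let $\theta_n$ be the supremum of the angle bounds under which any chosen one of 2)–4) holds for all nominal polynomials of degree $n$. For $n\ge400$,
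$$\frac\pi4+\frac1{\sqrt{2n}}\le\theta_n\le\frac\pi4+6\sqrt{\frac{\ln n}n}.$$

### D. Real Slopes

The complex roots of $\varphi$ are essential in Theorem 4.

**Proposition 4.** Restrict statements 2)–4) of Theorem 4 to barrier or boundary polynomials with real nonpositive roots. Then each of them holds if and only if $\zeta=1$.

*Proof.* For $\zeta=1$, take $\varphi=p$. For $\zeta<1$, let $p=(s^2+2\zeta s+1)^l$, with nonreal root $\lambda$. Fix an integer $i\ge1$ such that $\operatorname{Re}(1-\lambda)^{-i}<0$.

Suppose that $\varphi=\prod_k(s+\alpha_k)$, with $\alpha_k\ge0$, is not incompatible with $p$. Then $\ln(\varphi/p)$ is analytic in $|s-1|<1$, with imaginary part bounded by $\pi$. Its Taylor coefficient of order $i$ at $s=1$ therefore has modulus at most $2\pi$. That modulus equals
$$\frac1i\Big(\sum_k(1+\alpha_k)^{-i}-2l\operatorname{Re}(1-\lambda)^{-i}\Big)\ge\frac{2l}i\,\big|\operatorname{Re}(1-\lambda)^{-i}\big| .$$
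For large $l$, this is a contradiction for every choice of the $\alpha_k$. Propositions 2 and 3 complete the proof. ∎

## VI. The Flexible Mass–Spring Example

### A. Two Masses

The two-mass plant of [1, Sec. V] has $n=4$. By Theorem 3, every stabilising gain for it has a certified barrier.

Consider the gain with $p=(s^2+0.2s+1)^2$. Between $\omega=0.8$ and $\omega=1.25$, the phase of $p$ increases by more than $264^\circ$. The phase of a real factor increases by at most $\arctan1.25-\arctan0.8<12.7^\circ$. For any four real slopes, the phase of $p/\varphi$ therefore varies by more than $213^\circ$, and the SSPR test fails.

Take instead
$$\varphi=(s+0.1)(s+10)(s^2+0.2s+1).$$
Its impulse response $k_\varphi$ is the convolution of $e^{-10t}$ with $e^{-0.1t}\big(1-\cos(\sqrt{0.99}\,t)\big)/0.99$, so $\varphi$ is safe. Moreover,
$$\operatorname{Re}\frac{p(j\omega)}{\varphi(j\omega)}=\frac{(1-\omega^2)^2+2.02\,\omega^2}{(1-\omega^2)^2+102.01\,\omega^2}>0 .$$
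The filtered loop is safe and globally exponentially stable with the nominal gain unchanged.

### B. Longer Chains

A chain of $l$ masses, forced at one end and constrained at the other, has full relative degree $n=2l$. Place its nominal poles at $-0.8\pm0.6j$, so that $p=(s^2+1.6s+1)^l$. Theorem 2 gives $\alpha^\star=0.2$ and
$$\varphi=(s+0.2)(s+0.8)(s^2+1.6s+1)^{l-1}.$$
This barrier has only two real roots and is certified for every $l$. For large $l$, the proof of Proposition 4 shows that no high-order CBF with smooth class-$\mathcal K$ functions makes the same loop incrementally stable.

## VII. Conclusions

For a constraint of full relative degree, any state feedback with damping ratios at least $1/\sqrt2$ can be given an affine safety filter that preserves global exponential stability, whatever the order. The barrier polynomial may need complex roots, and identity (4) establishes its safety from the slope of its Bode magnitude. No smaller damping bound suffices at all orders, either for incremental stability under one constraint or for global stability of two axes in polygons.

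Three questions remain. The first is whether the same threshold governs the unforced loop with one constraint. The second is whether the factor $\sqrt{\ln n}$ between the finite-order bounds can be removed. The third is what replaces the threshold when the constrained output has zeros, a case in which Theorem 1 still applies if the zeros are stable.
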